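\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\E}{\mathbb E}
\newcommand{\trn}{\operatorname{tr}}
\newcommand{\one}{\mathbf 1}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cW}{\mathcal W}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Proof of Strong Convergence for\\
I.I.D. Random Matrices with Finite Fourth Moment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Let \(X_{1,n},\ldots,X_{d,n}\) be the \(n\times n\) corners, scaled by
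\(n^{-1/2}\), of independent infinite arrays of centered i.i.d.\ complex
random variables with finite fourth moment.  Xiang and Zhang showed that this
tuple almost surely has a free circular family as its strong limit, whatever
the pseudo-variances, and that fixed matrix coefficients are allowed.  Their
proof combines Brailovskaya--van Handel universality, Anderson's theorem on
Wigner matrices, linearization, and the Bai--Yin bound.  We give a short proof
of the full statement that uses none of these, and no other theorem about
random matrices.  After truncation, the matrices act by multiplication on
random vectors.  The Cauchy--Schwarz inequality shows that, on vectors of low
Hoeffding degree, their degree-raising parts are almost isometries with
orthogonal ranges.  A polar decomposition then places these vectors in a
multiple of the full Fock space, where the matrices are close in norm to
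circular operators.  The limits of both norms and traces follow from this
comparison.
\end{abstract}

\section{Introduction}

Let \(X_n=(X_{1,n},\ldots,X_{d,n})\) be a tuple of independent \(n\times n\)
matrices, each having centered i.i.d.\ entries scaled by \(n^{-1/2}\).  For
Gaussian entries, Voiculescu~\cite{Voi91} showed that normalized traces of
\(*\)-polynomials in \(X_n\) are described in the limit by a free circular
family \(c=(c_1,\ldots,c_d)\).  The convergence is called strong if, in
addition,
\[
 \|Q(X_n,X_n^*)\|\longrightarrow\|Q(c,c^*)\|
\]
for each noncommutative \(*\)-polynomial \(Q\).

The first results of this kind are those of Haagerup and
Thorbj{\o}rnsen~\cite{HT05} and Schultz~\cite{Sch05} for Gaussian matrices.
Anderson~\cite{And13} reached Wigner matrices with four moments, and
Belinschi et al.~\cite{BBCC21} treated i.i.d.\ matrices whose real and
imaginary parts are independent and equally distributed.  These proofs
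linearize the polynomial and analyze a resolvent.  Later approaches include
interpolation with a free or Gaussian model~\cite{BBvH23,BvH24} and the
polynomial method, which exploits the dependence of expected traces on
\(1/n\); see~\cite{CGvH24} and the survey~\cite{vH25}.

Xiang and Zhang~\cite{XZ26} proved almost-sure strong convergence for all
centered complex entry laws with finite fourth moment.  Theirs is the only
earlier proof in this generality that we know of.  It compares each linear
pencil with a Gaussian pencil through the estimates of Brailovskaya and van
Handel~\cite{BvH24}, identifies the Gaussian limit through~\cite{And13} and a
Wick expansion, returns to polynomials by linearization, and removes a
truncation with the Bai--Yin bound~\cite{BY86}.

Here we prove the same theorem directly.  Suppose first that the entries have
variance \(1/n\) and modulus at most \(\beta\).  A random matrix \(Y\) acts by
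multiplication on square-integrable random vectors.  These vectors are graded
by the Hoeffding degree, which counts the entries on which a component
depends.  Accordingly, \(Y\) is the sum of three operators that raise, lower,
and preserve the degree.  In degree at most \(m\), the preserving part has
norm at most \(\beta m\), and the raising parts \(L_1,\ldots,L_{2d}\) of the
\(d\) matrices and their adjoints satisfy
\[
 L_a^*L_b=\delta_{ab}\one+O(m/n).
\]
Both facts follow from the Cauchy--Schwarz inequality.  Degree-raising
operators that satisfy these relations exactly are copies of the free creation
operators, from which a circular family is built.  Thus, in low degree, the
random matrices are close \emph{in operator norm} to a circular family.  Such
a comparison passes at once to polynomials, and it controls their moments up
to an order much larger than \(\log n\).

For general entries we truncate the unnormalized variables at \(n^{2/5}\), so
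that \(\beta=O(n^{-1/10})\).  Eventually at most three entries are discarded
in each row and column, and their contribution is bounded by the Schur test.
The only result quoted from free probability is the standard Fock space
description of the limit.

Several ingredients have earlier sources.  The closest work in method is that
of Bandeira, Kunisky, Nizi\'c-Nikolac, Pesenti, and Wang~\cite{BKNPW26}.  They
bound the norm of a Gaussian series \(\sum_i g_iA_i\) by splitting its
multiplication operator into creation and annihilation parts and restricting
to polynomials of low degree.  The commutation and Cauchy--Schwarz step in our
Lemma~\ref{lem:estimates} is a product-space counterpart of their estimates.
They point to related arguments of Basu--Kothari--Midha, Caspers--Chen, and
Heidary, and announce an operator approach to universality.
Shlyakhtenko~\cite[Section~4.3]{Shl26} derives strong convergence from
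asymptotic Cuntz relations for matrices whose entries are \(q\)-creation
operators, \(-1<q<1\); see~\cite{GK26} for another use of such relations.  The
emergence of Cuntz relations for large matrices is also familiar in
physics~\cite{HS99}.  The three-part splitting of a random variable is its
quantum decomposition~\cite{AB98}, and Lemma~\ref{lem:wold} is a perturbed form
of the Wold decomposition for isometries with orthogonal ranges~\cite{Pop89}.
Treating large entries as a sparse matrix is standard;
compare~\cite[Section~2.3]{Tao12}.  What we add is the comparison of the whole
tuple with a circular family on the low Hoeffding degrees.  It deals in one
step with non-Gaussian entries, arbitrary polynomials, and traces.

Section~\ref{sec:background} fixes notation, and Section~\ref{sec:model} states
the theorem.  Section~\ref{sec:comparison} contains the Hilbert space lemma.
Bounded entries are treated in Section~\ref{sec:bounded} and general entries in
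Section~\ref{sec:tail}.  Section~\ref{sec:discussion} comments on the reach of
the argument.

\section{Preliminaries}\label{sec:background}

\subsection{Polynomials and faithful traces}

We use the letters \(a\in\{1,\ldots,2d\}\), and write \(a\mapsto\bar a\) for
the involution that exchanges \(\kappa\) and \(\kappa+d\) for
\(1\leq\kappa\leq d\).  Any tuple \(x=(x_1,\ldots,x_d)\) is extended by
\(x_{\bar\kappa}=x_\kappa^*\).  For a word \(\alpha=a_1\cdots a_k\), put
\(|\alpha|=k\) and \(x_\alpha=x_{a_1}\cdots x_{a_k}\).  A \(*\)-polynomial with
coefficients in \(M_q(\mathbb C)\) is a finite sum
\[
 Q(x)=\sum_\alpha A_\alpha\otimes x_\alpha,
 \qquad A_\alpha\in M_q(\mathbb C).
\]
Thus \(Q(x)\) abbreviates \(Q(x,x^*)\).  Two evaluations of a word are compared
by the identity
\begin{equation}\label{eq:telescope}
 y_\alpha-x_\alpha
 =\sum_{j=1}^k x_{a_1}\cdots x_{a_{j-1}}(y_{a_j}-x_{a_j})
   y_{a_{j+1}}\cdots y_{a_k}.
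\end{equation}

Write \(\trn_n=n^{-1}\Tr\).  If \(\tau\) is a faithful tracial state on a
unital \(C^*\)-algebra \(\mathcal A\), then \(\trn_q\otimes\tau\) is faithful
too, and hence
\begin{equation}\label{eq:faithful}
 \|T\|=\lim_{k\to\infty}
 \bigl[(\trn_q\otimes\tau)((T^*T)^k)\bigr]^{1/(2k)},
 \qquad T\in M_q(\mathbb C)\otimes\mathcal A.
\end{equation}
In particular, the \(*\)-moments of a tuple in \(\mathcal A\) determine the
norms of all polynomials in it.

\subsection{Circular families and the full Fock space}

Elements \(c_1,\ldots,c_d\) form a free circular family with variances
\(\sigma_\kappa^2\) if the \(2d\) elements \((c_\kappa+c_\kappa^*)/\sqrt2\) and
\((c_\kappa-c_\kappa^*)/(i\sqrt2)\) are free, centered, and semicircular, the
two with index \(\kappa\) having variance \(\sigma_\kappa^2\).

The full Fock space \(\cF\) over \(\mathbb C^{2d}\) has an orthonormal basis
\((\omega_\alpha)\) indexed by all words, including the empty word.  The
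creation operators \(\ell_a\omega_\alpha=\omega_{a\alpha}\) are isometries with
orthogonal ranges, and \(\one-\sum_a\ell_a\ell_a^*\) is the projection onto
\(\mathbb C\omega_\varnothing\).  Set
\begin{equation}\label{eq:fock}
 c_a=\ell_a+\ell_{\bar a}^*,
 \qquad
 \tau(T)=\ip{\omega_\varnothing}{T\omega_\varnothing}.
\end{equation}
Then \(c_{\bar a}=c_a^*\) and \(\|c_a\|\leq2\).

We recall Voiculescu's construction of semicircular families; see
\cite[Section~2.6]{VDN92} or \cite[Lecture~7]{NS06}.  For
\(h=\sum_ah_a\omega_a\), let \(\ell(h)=\sum_ah_a\ell_a\).  As \(h\) runs over
an orthonormal basis of \(\mathbb C^{2d}\), the operators
\(\ell(h)+\ell(h)^*\) are free standard semicircular elements for \(\tau\), and
\(\tau\) is a faithful trace on the unital \(C^*\)-algebra they generate.  The
basis consisting of \((\omega_\kappa+\omega_{\bar\kappa})/\sqrt2\) and
\((\omega_\kappa-\omega_{\bar\kappa})/(i\sqrt2)\) shows that
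\(c_1,\ldots,c_d\) in \eqref{eq:fock} form a free circular family of variance
one.

\subsection{The Hoeffding degree}\label{sec:hoeffding}

Consider finitely many independent random variables \(y_s\), and call the
indices \(s\) \emph{sites}.  The space \(\cK\) of square-integrable functions
of these variables is the tensor product of the \(L^2\) spaces of their laws.
Let \(E_s\) be the operator that averages over \(y_s\), and let
\(D_s=\one-E_s\).  These are orthogonal projections acting on the tensor factor
\(s\) alone.  Expanding \(\prod_s(D_s+E_s)\) gives the Hoeffding decomposition
\cite{Hoe48,ES81}
\[
 \cK=\bigoplus_{k\geq0}\cK_k,
 \qquad
 \cK_k=\bigoplus_{|S|=k}
 \Bigl(\prod_{s\in S}D_s\prod_{s\notin S}E_s\Bigr)\cK.
\]
Elements of \(\cK_k\) are said to have degree \(k\); those of degree zero are
the constants.  For any graded space, the subscript \(\leq m\) denotes the sum
of the components of degrees \(0,\ldots,m\).  Since \(\sum_sD_s\) acts on
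\(\cK_k\) as multiplication by \(k\),
\begin{equation}\label{eq:number}
 \sum_s\|D_sf\|^2\leq m\|f\|^2,
 \qquad f\in\cK_{\leq m}.
\end{equation}

\section{Model and main result}\label{sec:model}

\begin{definition}[The i.i.d.\ model]\label{def:model}
Fix \(d\geq1\).  Let \(\xi^{(\kappa)}_{ij}\), for \(1\leq\kappa\leq d\) and
\(i,j\geq1\), be independent complex random variables whose law depends only on
\(\kappa\), with
\[
 \E\xi^{(\kappa)}_{ij}=0,
 \qquad
 \E|\xi^{(\kappa)}_{ij}|^2=\sigma_\kappa^2,
 \qquad
 \E|\xi^{(\kappa)}_{ij}|^4<\infty.
\]
Put \(X_{\kappa,n}=n^{-1/2}(\xi^{(\kappa)}_{ij})_{1\leq i,j\leq n}\) and
\(X_n=(X_{1,n},\ldots,X_{d,n})\).
\end{definition}

The following is the main theorem of~\cite{XZ26}.  Its case \(q=1\) is
almost-sure strong convergence in \(*\)-distribution.

\begin{theorem}[Strong circular limit under a fourth moment]\label{thm:main}
Let \(X_n\) be as in Definition~\ref{def:model}, and let \(c\) be a free
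circular family with variances \(\sigma_1^2,\ldots,\sigma_d^2\) in a unital
\(C^*\)-algebra with a faithful tracial state \(\tau\).  There is an event of
probability one on which, for all \(q\geq1\) and all \(*\)-polynomials \(Q\)
with coefficients in \(M_q(\mathbb C)\),
\begin{equation}\label{eq:main}
 \|Q(X_n)\|\longrightarrow\|Q(c)\|,
 \qquad
 (\trn_q\otimes\trn_n)Q(X_n)\longrightarrow(\trn_q\otimes\tau)Q(c).
\end{equation}
\end{theorem}

\subsection{Scope of the assumptions}

The pseudo-variances \(\E[(\xi^{(\kappa)}_{ij})^2]\) are arbitrary, so the real
and imaginary parts of an entry may be dependent or degenerate.  In the proof
they affect only \(n\) diagonal terms in Lemma~\ref{lem:estimates}, of total
size \(O(1/n)\).  The fourth moment and the nesting of the matrices in infinite
arrays are used only in Lemma~\ref{lem:tail}.

\section{Comparison with free creation operators}\label{sec:comparison}

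\begin{lemma}[Approximate Wold decomposition]\label{lem:wold}
Let \(\cH_0,\ldots,\cH_m\) be Hilbert spaces, and let
\(L_1,\ldots,L_{2d}:\cH_{\leq m-1}\to\cH_{\leq m}\) be bounded operators with
\(L_a\cH_k\subseteq\cH_{k+1}\).  Suppose that the row operator
\[
 L=(L_1,\ldots,L_{2d}):(\cH_{\leq m-1})^{2d}\longrightarrow\cH_{\leq m}
\]
satisfies \(\|L^*L-\one\|\leq\theta<1\).  Then, for some Hilbert space \(\cW\),
one can identify \(\cH_{\leq m}\) isometrically with a subspace of
\(\cF\otimes\cW\) so that, for every \(a\),
\begin{align*}
 \|L_av-(\ell_a\otimes\one)v\|&\leq\theta\|v\|,
 \qquad v\in\cH_{\leq m-1},\\
 \|L_a^*v-(\ell_a^*\otimes\one)v\|&\leq\theta\|v\|,
 \qquad v\in\cH_{\leq m}.
\end{align*}
\end{lemma}

\begin{proof}
The operator \(L^*L\) is invertible and preserves each \((\cH_k)^{2d}\).
Therefore \(V=L(L^*L)^{-1/2}\) is an isometry that maps \((\cH_k)^{2d}\) into
\(\cH_{k+1}\), and
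\[
 \|L-V\|=\|(L^*L)^{1/2}-\one\|\leq\theta.
\]
Its components \(V_1,\ldots,V_{2d}\) are isometries with orthogonal ranges, and
\(\|L_a-V_a\|\leq\theta\).  Put \(\cW_0=\cH_0\), and define \(\cW_k\) for
\(1\leq k\leq m\) by the orthogonal decomposition
\[
 \cH_k=\cW_k\oplus V_1\cH_{k-1}\oplus\cdots\oplus V_{2d}\cH_{k-1}.
\]
By induction, \(\cH_k\) is the orthogonal sum of the spaces \(V_\alpha\cW_j\)
with \(|\alpha|+j=k\), where \(V_\alpha\) is the product of the \(V_a\) along
the word \(\alpha\).  Let \(\cW=\bigoplus_j\cW_j\), and identify
\(V_\alpha w\) with \(\omega_\alpha\otimes w\) whenever \(w\in\cW_j\) and
\(|\alpha|+j\leq m\).  Then \(V_a\) agrees with \(\ell_a\otimes\one\) on
\(\cH_{\leq m-1}\).  Moreover, \(V_a^*\) vanishes on every \(\cW_j\) and
\(V_a^*V_b=\delta_{ab}\one\), so \(V_a^*\) agrees with
\(\ell_a^*\otimes\one\) on \(\cH_{\leq m}\).
\end{proof}

\section{The bounded-entry case}\label{sec:bounded}

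In this section \(c\) is the family \eqref{eq:fock}, and
\(Y=(Y_1,\ldots,Y_d)\) is a tuple of \(n\times n\) random matrices.  We assume
that its \(dn^2\) entries are independent and that each entry \(y\) satisfies
\begin{equation}\label{eq:bounded}
 \E y=0,
 \qquad
 \E|y|^2=\frac1n,
 \qquad
 |y|\leq\beta,
\end{equation}
where \(\beta\) is a constant.  Note that \(\beta\geq n^{-1/2}\).

\subsection{The multiplication operators}

Apply Section~\ref{sec:hoeffding} to these \(dn^2\) variables.  Let
\(\cH=\mathbb C^n\otimes\cK\), graded by \(\cH_k=\mathbb C^n\otimes\cK_k\).
An element of \(\cH\) is a random vector \(v=(v_i)\), with norm given by
\(\|v\|^2=\sum_i\E|v_i|^2\).  We write \(e_1,\ldots,e_n\) for the standard
basis of \(\mathbb C^n\).

The \(2d\) matrices \(Y_a=(y^a_{ij})\), which include the adjoints, act on
\(\cH\) by multiplication.  The entries \(y^a_{ij}\) and
\(y^{\bar a}_{ji}=\overline{y^a_{ij}}\) share a site, and there are no other
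coincidences.  In particular, the entries of any one matrix \(Y_a\) have
distinct sites.  Let \(E^a_{ij}\) and \(D^a_{ij}\) be the projections at the
site of \(y^a_{ij}\), and define an operator on \(\cK\) by
\[
 u^a_{ij}f=y^a_{ij}\,E^a_{ij}f.
\]
Omit the indices for a moment.  Centering gives \(EyE=0\), so \(u=DuE\), and
\(u\) raises the degree by exactly one.  Using also the variance in
\eqref{eq:bounded}, we get
\begin{equation}\label{eq:one-site}
 u^*u=\frac1n(\one-D),
 \qquad
 \|u\|\leq\frac1{\sqrt n},
 \qquad
 \|u^*f\|=\|u^*Df\|\leq\frac{\|Df\|}{\sqrt n}.
\end{equation}
The relation \(EyE=0\) also gives the operator identity \(y=yE+Ey+DyD\), in
which \(Ey=(\bar yE)^*\).  Applied to every entry, it yields
\begin{equation}\label{eq:split}
 Y_a=L_a+L_{\bar a}^*+R_a,
 \qquad
 L_a=(u^a_{ij})_{i,j},
 \qquad
 R_a=(D^a_{ij}\,y^a_{ij}\,D^a_{ij})_{i,j}.
\end{equation}
The three terms change the degree by \(+1\), \(-1\), and \(0\), respectively.
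In particular, multiplication by an entry, or by a matrix \(Y_a\), raises the
degree by at most one.

\begin{lemma}[Low-degree estimates]\label{lem:estimates}
Let \(m\geq1\), \(v,w\in\cH_{\leq m}\), and \(f\in\cK_{\leq m}\).  For all
letters \(a,b\) and all \(1\leq i\leq n\),
\begin{align}
 \|R_aw\|&\leq\beta m\|w\|,\label{eq:R}\\
 \bigl|\ip{L_av}{L_bw}-\delta_{ab}\ip vw\bigr|
 &\leq\frac{2m}n\|v\|\|w\|,\label{eq:gram}\\
 \|L_a^*(e_i\otimes f)\|&\leq\sqrt{m/n}\,\|f\|.\label{eq:vacuum}
\end{align}
\end{lemma}

\begin{proof}
By the Cauchy--Schwarz inequality and \eqref{eq:number},
\[
 |\ip v{R_aw}|
 \leq\beta\sum_{i,j}\|D^a_{ij}v_i\|\,\|D^a_{ij}w_j\|
 \leq\beta m\|v\|\|w\|.
\]
The choice \(v=R_aw\in\cH_{\leq m}\) gives \eqref{eq:R}.

For \eqref{eq:gram}, expand
\[
 \ip{L_av}{L_bw}=\sum_{i,j,k}\ip{u^a_{ij}v_j}{u^b_{ik}w_k}.
\]
If \(y^a_{ij}\) and \(y^b_{ik}\) have different sites, then
\((u^a_{ij})^*\) commutes with \(u^b_{ik}\), and the summand equals
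\(\ip{(u^b_{ik})^*v_j}{(u^a_{ij})^*w_k}\).  By \eqref{eq:one-site},
Cauchy--Schwarz, and \eqref{eq:number}, the sum of these terms has modulus at
most
\[
 \frac1n
 \Bigl(\sum_j\sum_{i,k}\|D^b_{ik}v_j\|^2\Bigr)^{1/2}
 \Bigl(\sum_k\sum_{i,j}\|D^a_{ij}w_k\|^2\Bigr)^{1/2}
 \leq\frac mn\|v\|\|w\|.
\]
The sites coincide in only two cases.  The first is \(b=a\) and \(j=k\).  By
\eqref{eq:one-site}, these terms add up to
\[
 \ip vw-\frac1n\sum_{i,j}\ip{D^a_{ij}v_j}{D^a_{ij}w_j},
\]
which differs from \(\ip vw\) by at most \((m/n)\|v\|\|w\|\).  The second is
\(b=\bar a\) and \(i=j=k\).  These terms contribute at most
\(n^{-1}\sum_i\|v_i\|\|w_i\|\leq n^{-1}\|v\|\|w\|\) in modulus.  For given
\(a,b\) at most one of the two cases occurs, and \eqref{eq:gram} follows.

Finally, the \(j\)th coordinate of \(L_a^*(e_i\otimes f)\) is
\((u^a_{ij})^*f\), so \eqref{eq:vacuum} follows from \eqref{eq:one-site} and
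\eqref{eq:number}.
\end{proof}

\subsection{Moments of norms and traces}

Below, \(\|Q(Y)\|\) is the random operator norm of the \(qn\times qn\) matrix
\(Q(Y)\), while norms of random vectors are \(L^2\) norms.

\begin{proposition}[Moment bounds]\label{prop:moments}
Let \(Y\) have independent entries satisfying \eqref{eq:bounded}, and let
\(p,r\geq1\) be integers with \(\varepsilon:=9d\beta pr\leq1\).  Let
\(Q=\sum_{|\alpha|\leq r}A_\alpha\otimes x_\alpha\) have coefficients in
\(M_q(\mathbb C)\), and put
\[
 C_Q=\sum_\alpha|\alpha|\,3^{|\alpha|}\|A_\alpha\|,
 \qquad
 C_Q'=C_Q+8d\|Q(c)\|.
\]
\begin{enumerate}
\item[(1)] If \(Q=Q^*\), then
\(\E\|Q(Y)\|^{2p}\leq qn\,(\|Q(c)\|+C_Q\varepsilon)^{2p}\).
\item[(2)] If \(q=1\), then
\(\E|\trn_nQ(Y)-\tau(Q(c))|^{2p}\leq(C_Q'\varepsilon)^{2p}\).
\end{enumerate}
\end{proposition}

\begin{proof}
Put \(m=pr\) and \(\theta=4dm/n\).  Since \(1/n\leq n^{-1/2}\leq\beta\), we
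have
\[
 \theta<1,
 \qquad
 2\theta+\beta m\leq\varepsilon,
 \qquad
 \theta+\sqrt{m/n}\leq\varepsilon.
\]

\smallskip
\noindent\emph{Comparison with the circular family.}
Restrict the \(L_a\) to \(\cH_{\leq m-1}\).  By \eqref{eq:gram},
\(L^*L-\one\) is a \(2d\times2d\) block operator whose blocks have norm at most
\(2m/n\), so its norm is at most \(\theta\).  Use Lemma~\ref{lem:wold} to regard
\(\cH_{\leq m}\) as a subspace of \(\cF\otimes\cW\).  We write \(\ell_a\) and
\(c_a\) also for \(\ell_a\otimes\one\) and \(c_a\otimes\one\), which does not
change the norm of any polynomial.  Comparing \eqref{eq:split} with
\eqref{eq:fock} and using \eqref{eq:R}, we obtain
\begin{equation}\label{eq:key}
 \|Y_av-c_av\|\leq(2\theta+\beta m)\|v\|\leq\varepsilon\|v\|,
 \qquad v\in\cH_{\leq m-1}.
\end{equation}
In particular, \(\|Y_av\|\leq3\|v\|\) for such \(v\).  Apply
\eqref{eq:telescope}, with \(y=Y\), \(x=c\), and \(|\alpha|\leq r\), to a
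vector in \(\cH_{\leq m-r}\).  Every factor \(Y_a\) or \(Y_a-c_a\) then acts on
a vector in \(\cH_{\leq m-1}\).  Hence \(Y_\alpha-c_\alpha\) has norm at most
\(|\alpha|3^{|\alpha|}\varepsilon\) on \(\cH_{\leq m-r}\).  Tensoring with
\(A_\alpha\) and summing gives
\begin{equation}\label{eq:key-Q}
 \|Q(Y)v-Q(c)v\|\leq C_Q\varepsilon\|v\|,
 \qquad v\in\mathbb C^q\otimes\cH_{\leq m-r}.
\end{equation}

\smallskip
\noindent\emph{Norms.}
Let \(z\in\mathbb C^q\otimes\mathbb C^n\) be a deterministic unit vector.  For
\(0\leq k<p\), the random vector \(Q(Y)^kz\) has degree at most
\(kr\leq m-r\).  Thus \(p\) applications of \eqref{eq:key-Q} give
\[
 \|Q(Y)^pz\|\leq(\|Q(c)\|+C_Q\varepsilon)^p.
\]
If \(Q=Q^*\) and \(z\) runs over an orthonormal basis, then
\[
 \E\|Q(Y)\|^{2p}\leq\E\Tr Q(Y)^{2p}=\sum_z\|Q(Y)^pz\|^2,
\]
which proves (1).

\smallskip
\noindent\emph{Traces.}
Let \(P=Q-\tau(Q(c))\) and \(Z=\trn_nP(Y)\).  Then \(C_P=C_Q\) and
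\(\|P(c)\|\leq2\|Q(c)\|\).  Put \(\Pi=\sum_a\ell_a\ell_a^*\), so that
\(\one-\Pi\) projects onto \(\omega_\varnothing\otimes\cW\).  Because
\(\tau(P(c))=0\), we have \((\one-\Pi)P(c)(\one-\Pi)=0\), that is,
\[
 P(c)=\Pi P(c)+(\one-\Pi)P(c)\Pi.
\]
On the other hand, Lemma~\ref{lem:wold} and \eqref{eq:vacuum} give
\[
 \|\Pi(e_i\otimes f)\|
 \leq\sum_a\|\ell_a^*(e_i\otimes f)\|
 \leq2d\varepsilon\|f\|,
 \qquad f\in\cK_{\leq m}.
\]
Let \(f\in\cK_{\leq m-r}\) and \(g\in\cK_{\leq m}\).  The last two displays and
\eqref{eq:key-Q} for \(P\) show that
\[
 |\ip{e_i\otimes g}{P(Y)(e_i\otimes f)}|
 \leq\bigl(C_P+4d\|P(c)\|\bigr)\varepsilon\|f\|\|g\|
 \leq C_Q'\varepsilon\|f\|\|g\|.
\]
The average over \(i\) of the inner products on the left is \(\ip g{Zf}\).
Multiplication by \(Z\) raises the degree by at most \(r\), so we may take
\(g=Zf\) and conclude that \(\|Zf\|\leq C_Q'\varepsilon\|f\|\).  The successive
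choices \(f=1,Z,\ldots,Z^{p-1}\) give \(\|Z^p\|\leq(C_Q'\varepsilon)^p\), which
is (2).
\end{proof}

\subsection{All polynomials on one event}

\begin{theorem}[Strong circular limit for small entries]\label{thm:bounded}
For all large \(n\), let \(Y^{(n)}\) be a \(d\)-tuple of \(n\times n\) matrices
whose \(dn^2\) entries are independent and satisfy \eqref{eq:bounded} with
\(\beta=\beta_n\).  Suppose that the tuples are defined on one probability
space and that \(\beta_n\log n\to0\).  Then, almost surely, \eqref{eq:main}
holds for all \(q\) and \(Q\), with \(Y^{(n)}\) in place of \(X_n\) and with
\(c\) given by \eqref{eq:fock}.
\end{theorem}

\begin{proof}
Let \(p_n=\lceil(\beta_n^{-1}\log n)^{1/2}\rceil\), so that
\(\beta_np_n\to0\) and \(p_n/\log n\to\infty\).  Fix \(\eta>0\), a self-adjoint
polynomial \(Q\), and a word \(\alpha\).  For large \(n\),
Proposition~\ref{prop:moments} and Markov's inequality give
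\begin{align*}
 \mathbb P\bigl\{\|Q(Y^{(n)})\|\geq\|Q(c)\|+2\eta\bigr\}
 &\leq qn\left(\frac{\|Q(c)\|+\eta}{\|Q(c)\|+2\eta}\right)^{2p_n},\\
 \mathbb P\bigl\{|\trn_nY^{(n)}_\alpha-\tau(c_\alpha)|\geq\eta\bigr\}
 &\leq2^{-2p_n}.
\end{align*}
Both bounds are summable in \(n\).  For a general \(Q\), apply the first to
\(Q^*Q\).  By the Borel--Cantelli lemma, there is an event of probability one
on which \(\trn_nY^{(n)}_\alpha\to\tau(c_\alpha)\) for all words, and
\begin{equation}\label{eq:upper}
 \limsup_{n\to\infty}\|Q(Y^{(n)})\|\leq\|Q(c)\|
\end{equation}
for the countably many \(Q\) whose coefficient matrices, of any size, have
entries in \(\mathbb Q+i\mathbb Q\).

Work on this event.  The traces of all polynomials converge by linearity.  The
norms \(\|Y^{(n)}_a\|\) are bounded in \(n\) by \eqref{eq:upper}, so
approximation of the coefficients extends \eqref{eq:upper} to every \(Q\).
Finally, for each \(k\geq1\), trace convergence for \((Q^*Q)^k\) gives
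\[
 \liminf_{n\to\infty}\|Q(Y^{(n)})\|
 \geq\bigl[(\trn_q\otimes\tau)\bigl((Q(c)^*Q(c))^k\bigr)\bigr]^{1/(2k)}.
\]
By \eqref{eq:faithful}, the right-hand side tends to \(\|Q(c)\|\) as
\(k\to\infty\).
\end{proof}

\section{Removal of the boundedness assumption}\label{sec:tail}

\begin{lemma}[Sparse tail removal]\label{lem:tail}
Let \((\xi_{ij})_{i,j\geq1}\) be centered i.i.d.\ complex variables with
\(M=\E|\xi_{11}|^4<\infty\), and set
\[
 B_n=\frac1{\sqrt n}
 \bigl(\xi_{ij}\one_{\{|\xi_{ij}|>n^{2/5}\}}\bigr)_{1\leq i,j\leq n}.
\]
Then \(\|B_n-\E B_n\|\to0\) almost surely.
\end{lemma}

\begin{proof}
Every entry of \(\E B_n\) has modulus at most \(n^{-1/2}Mn^{-6/5}\), so
\(\|\E B_n\|\leq Mn^{-7/10}\).

An entry of \(B_n\) is nonzero with probability at most \(Mn^{-8/5}\).  The
probability that some row or column contains at least four nonzero entries is
therefore at most
\[
 2n\cdot n^4\,(Mn^{-8/5})^4=2M^4n^{-7/5},
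\]
which is summable.  By the Schur test, the norm of a matrix is at most the
largest of its absolute row and column sums.  Hence, almost surely,
\[
 \|B_n\|\leq\frac3{\sqrt n}\max_{i,j\leq n}|\xi_{ij}|
 \qquad\text{for all large }n.
\]
For every \(\eta>0\),
\[
 \sum_{i,j\geq1}\mathbb P\bigl\{|\xi_{ij}|^2>\eta\max(i,j)\bigr\}
 =\sum_{k\geq1}(2k-1)\,\mathbb P\bigl\{|\xi_{11}|^2>\eta k\bigr\}
 \leq\frac M{\eta^2}.
\]
Almost surely only finitely many of the events on the left occur, and then
\(\limsup_nn^{-1}\max_{i,j\leq n}|\xi_{ij}|^2\leq\eta\).  Letting \(\eta\to0\)
along a sequence shows that \(\|B_n\|\to0\) almost surely.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If \(\sigma_\kappa=0\), then \(c_\kappa=0\) and almost surely
\(X_{\kappa,n}=0\) for all \(n\), so this index can be omitted.  After
rescaling the other variables we may assume that every \(\sigma_\kappa=1\).  By
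\eqref{eq:faithful}, we may then take \(c\) to be the family \eqref{eq:fock}.

Let \(B_{\kappa,n}\) be the matrix of Lemma~\ref{lem:tail} for the array
\((\xi^{(\kappa)}_{ij})\).  Let \(s_{\kappa,n}\) be the standard deviation of
\(\xi^{(\kappa)}_{11}\one_{\{|\xi^{(\kappa)}_{11}|\leq n^{2/5}\}}\).  By
dominated convergence, \(s_{\kappa,n}\to1\).  For \(n\) so large that every
\(s_{\kappa,n}\geq1/2\), define \(Y^{(n)}\) by
\[
 X_{\kappa,n}=s_{\kappa,n}Y^{(n)}_\kappa+(B_{\kappa,n}-\E B_{\kappa,n}).
\]
The entries of \(Y^{(n)}\) are the truncated variables, centered and scaled to
have variance \(1/n\).  They are independent and satisfy \eqref{eq:bounded}
with \(\beta_n=4n^{-1/10}\), so Theorem~\ref{thm:bounded} applies.

Intersect its event with the \(d\) events supplied by Lemma~\ref{lem:tail}.  On
the intersection the norms \(\|Y^{(n)}_\kappa\|\) are bounded, and therefore
\(\|X_{\kappa,n}-Y^{(n)}_\kappa\|\to0\).  By \eqref{eq:telescope},
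\(\|Q(X_n)-Q(Y^{(n)})\|\to0\) for every \(q\) and \(Q\).  Both limits in
\eqref{eq:main} thus pass from \(Y^{(n)}\) to \(X_n\).
\end{proof}

\section{Discussion}\label{sec:discussion}

The proof rests on \eqref{eq:key}.  Because that estimate compares operators on
a common space, it can be multiplied, and no linearization is needed.  It uses
an entry law only through its mean, variance, and supremum, so there is no
intermediate Gaussian model.  It also tolerates a truncation level that grows
as a power of \(n\).  For this reason the Bai--Yin bound
\(\limsup_n\|X_{\kappa,n}\|\leq2\sigma_\kappa\) is obtained here as the case
\(Q=x_\kappa\).

The size \(q\) enters Proposition~\ref{prop:moments}(1) only through the factor
\(qn\), and this gives a one-sided extension of Theorem~\ref{thm:main}.  Let
\((Q_n)\) be a deterministic sequence of polynomials of bounded degree, with
uniformly bounded coefficients in \(M_{q_n}(\mathbb C)\), where
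\(\log q_n=o(n^{1/10})\).  Choose \(p_n=o(n^{1/10})\) with
\(p_n/\log(nq_n)\to\infty\).  The same Markov estimate for \(Q_n^*Q_n\),
followed by the same truncation, shows that in the model of
Definition~\ref{def:model}
\[
 \limsup_{n\to\infty}\bigl(\|Q_n(X_n)\|-\|Q_n(c)\|\bigr)\leq0
 \qquad\text{almost surely}.
\]
We have not optimized the exponent, and much larger coefficients are known to
be admissible for Gaussian matrices~\cite{CGvH24}.

Lemma~\ref{lem:estimates} uses the independence of the entries and their common
variance.  We do not recover the inequalities of~\cite{BvH24,BKNPW26} for
general covariance structures.  The argument also gives no control of small
singular values of the kind needed for eigenvalue distributions of nonnormal
polynomials.

\end{document}
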